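# The exact worst-case bias of the mixed model for repeated measures under arbitrary missingness in randomized trials

Claude

*Autonomous unpublished manuscript*

## Abstract

The mixed model for repeated measures (MMRM) and its extension IMMRM are consistent under arbitrary misspecification when outcomes are missing completely at random. We determine how much of this robustness remains without that assumption. Suppose there are $K$ visits, and every participant has probability at most $\epsilon$ of an incomplete record, with any pattern and for any reason. As $\epsilon\to0$ and $K\to\infty$ with $\epsilon K$ bounded, the largest asymptotic bias of an arm mean is $\{1+o(1)\}\epsilon\sqrt K\,\psi(\epsilon K)$ residual standard deviations. The function $\psi$ is explicit: $\psi(x)=(4-x)^{-1/2}$ for $x\le3.58$, and $x\psi(x)^2\sim e^x$ for large $x$. Three sharp thresholds emerge. The population likelihood equations can have several solutions beyond $\epsilon K=27/8$. Local maxima can have unbounded bias beyond $\epsilon K=4$. The worst-case bias of the global maximum diverges beyond $\epsilon K=\log(1/\epsilon)$. All lower bounds hold under missing at random, in trials where the analysis of covariance is consistent. A truncated IMMRM keeps the precision of IMMRM and has bias of order $\epsilon$ for every $K$.

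*Keywords: breakdown, intermediate outcomes, model misspecification, non-monotone missingness*

## 1 Introduction

An "incomplete record" in a longitudinal trial is one in which some scheduled outcome is absent, because the participant either left the study or skipped a visit. The usual primary analysis is MMRM (Mallinckrodt et al., 2008), which fits a multivariate normal model to all observed outcomes. Its justification is that a correct likelihood remains valid when data are missing at random (MAR; Rubin, 1976).

Wang and Du (2021) removed the need for a correct likelihood when data are missing completely at random (MCAR). Allowing all $2^K$ missingness patterns, they proved that MMRM is consistent under arbitrary misspecification. They also proposed IMMRM, which is asymptotically never less precise than the analysis of covariance (ANCOVA). For a misspecified model under MAR, they acknowledged that bias is possible and reported favorable simulations, which they attributed in part to the small proportion of missing outcomes. Since trialists choose MMRM because they doubt MCAR, a basic question remains. Does a small amount of informative missingness guarantee a small bias?

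In this article, we answer this question with exact constants. The answer depends on the product of the probability $\epsilon$ of an incomplete record and the number of visits $K$. We first give bias bounds for every $\epsilon$ and $K$, which contain consistency under MCAR as a special case. We then derive the limiting worst-case bias of the maximum likelihood estimator (MLE). It exceeds that of ANCOVA by a factor $\sqrt K$ when $\epsilon K$ is small, and it grows like $e^{\epsilon K/2}$ when $\epsilon K$ is large. We also locate the exact points at which the likelihood can become multimodal and at which its local maxima can be arbitrarily wrong. Finally, we show how to remove the dependence on $K$ at no asymptotic cost in precision.

Our results build on several lines of work. Golden et al. (2019) characterized the limit of a misspecified MLE with missing data. Chérief-Abdellatif and Näf (2025) showed that the MLE has some robustness to informative missingness in one dimension, and noted that an extension to higher dimensions was unclear. Copas and Eguchi (2005) and Alcorta (2026) studied bias under local departures, the latter for the Gaussian MLE under monotone dropout. Schuler (2022) showed that omitting visit-by-covariate interactions can bias MMRM, and Maruo et al. (2026) studied MMRM tests under nonignorable missingness. Our missingness model is the realisable contamination model of Ma et al. (2024). They, Verchand et al. (2026) and Diakonikolas et al. (2026) studied what specially designed estimators can achieve in it. We instead compute the maximum bias, in the sense of Huber (1964), of the estimator that trials use. That a normal likelihood with missing data can be multimodal goes back to Murray (1977). To our knowledge, neither the bias curve nor the thresholds have appeared before. The main difficulty is that, with non-monotone patterns, the MLE has no closed form and the likelihood is not concave.

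Section 2 gives a motivating example. Sections 3 and 4 present the assumptions and estimators, Section 5 states the main results, and Section 6 discusses them. All proofs are in the Supplementary Material that follows.

## 2 Motivating example: one skipped intermediate visit

Let $L=K-2$ and $v>0$. Take independent variables $T$, uniform on $\{1,\dots,L\}$, and $U,G,G'$, standard normal. The baseline covariate $X$ is $T$ times an independent random sign. The outcomes are

$$
Y_t=\sqrt L\,I\{T=t\}+\frac{G-1}{\sqrt L}\quad(t\le L),\qquad Y_{L+1}=U-v\sum_{t\le L}Y_t,\qquad Y_K=U+\epsilon G'. \tag{1}
$$

With probability $\epsilon$, independently of everything else, a participant misses visit $T$ and the final visit. Otherwise the record is complete.

Missingness depends only on the observed covariate, so MAR holds. The final outcome by itself is even MCAR, so ANCOVA is consistent. The only informative feature is which intermediate visit is skipped. We show that, for suitable $v$, this example is asymptotically the worst case for IMMRM among all outcome distributions and all missingness mechanisms.

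## 3 Definition and assumptions

Participant $i$ has baseline covariates $X_i$. For each arm $j=0,\dots,J$, there are potential outcomes $Y_i(j)\in\mathbb R^K$ and observation indicators $M_i(j)\in\{0,1\}^K$. Arms are assigned by simple or stratified permuted-block randomization with proportions $\pi_j>0$. The targets are $\Delta_j=E[Y_K(j)]-E[Y_K(0)]$. We write $\mathbf 1$ for the complete pattern.

**Assumption 1.**

(a) Participants are independent and identically distributed, and $(1,X,Y(j))$ has a finite, nonsingular second-moment matrix.

(b) For some probability distribution $q$ on $\{0,1\}^K$, we have $P\{M(j)=m\mid X,Y(j)\}\ge(1-\epsilon)q_m$ for all $m$ and $j$.

(c) $\gamma=(1-\epsilon)q_{\mathbf 1}>0$.

Thus the pattern is drawn completely at random from $q$ with probability $1-\epsilon$. Otherwise it may depend on the data in any way, including on unobserved outcomes. MCAR is the case $\epsilon=0$. Our exact constants concern the following case, in which $\gamma=1-\epsilon$.

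**Assumption 2.** $q_{\mathbf 1}=1$. Equivalently, the only restriction on missingness is $P\{M(j)\ne\mathbf 1\mid X,Y(j)\}\le\epsilon$.

## 4 Estimators

### 4.1 IMMRM and MMRM

Both estimators fit the working model $Y\mid Z\sim N(BZ,\Sigma)$, with $B$ and $\Sigma$ unstructured. IMMRM fits it separately in each arm with $Z=(1,X)$, and averages the fitted final outcome over all participants. MMRM with visit-by-covariate interactions, called MMRM-II by Wang and Du, fits it once, with the arm indicators added to $Z$.

Let $\Sigma_m$ be the block of $\Sigma$ observed under pattern $m$, and let $V_m$ be $\Sigma_m^{-1}$ padded with zeros to size $K\times K$. With $r=Y-BZ$, the population likelihood is maximized by minimizing

$$
\ell(B,\Sigma)=E\left[\log\det\Sigma_M+r^\top V_Mr\right],
$$

where an empty record contributes zero. A *solution* is a stationary point of $\ell$. A *local* or *global maximum* refers to the likelihood, and so is a minimum of $\ell$. As $n\to\infty$, the MLE approaches the set of global maxima (Lemma 1).

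### 4.2 Worst-case bias

Let $B_0$ and $\Sigma_0$ be the population least squares coefficients and residual covariance with no missing data, and put $\sigma^2=(\Sigma_0)_{KK}$. At a solution, define

$$
\delta=(B-B_0)Z,\qquad b=E[\delta_K],\qquad \beta=E[\delta_K^2]^{1/2}\ge|b|.
$$

Here $b$ is the asymptotic bias for the mean final outcome. Let $\mathcal B_K(\epsilon)$ be the supremum of $|b|/\sigma$ over all single-arm distributions satisfying Assumptions 1 and 2, with any number of covariates, and over their global maxima. Let $\mathcal B^*_K(\epsilon)$ be the same supremum over all solutions. The latter matters because software searches locally.

### 4.3 Truncated IMMRM

In arm $j$, regress $Y_K$ on $(1,X)$ among participants whose final outcome is observed. Let $\hat s_j$ be the residual standard deviation, and let $\hat\mu^{\,c}_j$ be the average fitted value over all participants. This is the ANHECOVA estimator of Ye et al. (2023).

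For a prespecified $\bar\kappa>0$, *truncated IMMRM* estimates the arm mean by the point of $[\hat\mu_j^{\,c}-\bar\kappa\hat s_j,\ \hat\mu_j^{\,c}+\bar\kappa\hat s_j]$ nearest to the IMMRM estimate. This is a limited-translation rule in the spirit of Efron and Morris (1971).

## 5 Main results

### 5.1 Bounds for a fixed design

**Theorem 1.** Assume Assumption 1.

(a) At every global maximum,
$$
\beta\le\sigma\,\epsilon\sqrt K\,\gamma^{-3/2}\exp\left(\frac12+\frac{\epsilon K}{2\gamma^2}\right).
$$

(b) Suppose also that Assumption 2 holds and $D=4(1-\epsilon)^2-\epsilon(\sqrt K+1)^2-\epsilon^2K>0$. Then $\beta\le\sigma\epsilon\sqrt{K/D}$ at every solution.

Setting $\epsilon=0$ in (a) recovers the consistency of IMMRM and MMRM-II under MCAR. Neither bound depends on the number of covariates.

### 5.2 Asymptotic theory

For $x\ge0$, let $c(x)$ be the largest $c\in[0,1/2]$ such that

$$
H(w):=w-\log(1+w)-\frac{xc^2(1-c)w^2}{1+cw}\ge0\quad\text{for all }w>0, \tag{2}
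$$

and define

$$
\psi(x)^2=\frac{c(x)\{1-c(x)\}}{1-x\,c(x)\{1-c(x)\}}.
$$

Putting $c=1/2$ in (2) shows that $\psi(x)=(4-x)^{-1/2}$ whenever

$$
x\le\min_{w>0}\frac{4(2+w)\{w-\log(1+w)\}}{w^2}\approx3.58.
$$

Lemma 3 shows that $\psi$ is finite everywhere and that $x\psi(x)^2\sim e^x$ as $x\to\infty$.

**Theorem 2.** Let $\epsilon\to0$ and $K\to\infty$ with $\epsilon K\to x\in[0,\infty]$.

(a) If $x<\infty$, then $\mathcal B_K(\epsilon)=\{\psi(x)+o(1)\}\,\epsilon\sqrt K$.

(b) If $x=\infty$, then $\mathcal B_K(\epsilon)=\sqrt\epsilon\,\exp[\{1+o(1)\}\epsilon K/2]$.

The upper bounds also hold for $\beta/\sigma$. The lower bounds hold at every global maximum of example (1), for suitable $v$.

Theorems 1(a) and 2(b) identify when IMMRM is robust. As $\epsilon\to0$,

$$
\mathcal B_K(\epsilon)\to0\ \text{ if }\ \limsup\frac{\epsilon K}{\log(1/\epsilon)}<1,\qquad \mathcal B_K(\epsilon)\to\infty\ \text{ if }\ \liminf\frac{\epsilon K}{\log(1/\epsilon)}>1.
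$$

Because example (1) satisfies MAR, assuming MAR does not improve these worst cases.

**Theorem 3.** Let $\epsilon\to0$ and $K\to\infty$ with $\epsilon K\to x<\infty$.

(a) If $x<27/8$, then eventually every distribution satisfying Assumptions 1 and 2 has exactly one solution. If $x>27/8$, then for suitable $v$, example (1) eventually has at least two local maxima.

(b) If $x<4$, then $\mathcal B_K^*(\epsilon)=\{1+o(1)\}\,\epsilon\sqrt{K/(4-x)}$.

(c) If $x>4$, then eventually $\mathcal B^*_K(\epsilon)=\infty$.

The lower bounds in (b) and (c) hold at local maxima of example (1).

Uniqueness of the solution is one of the regularity conditions of Wang and Du, and part (a) shows when it is automatic. In part (c), the bias is unbounded for fixed $\epsilon$ and $K$.

**Corollary 1.** Assume Assumptions 1 and 2.

(a) Given residual standard deviations $\sigma_0$ and $\sigma_j$, the worst-case asymptotic bias of IMMRM for $\Delta_j$ is $(\sigma_0+\sigma_j)\mathcal B_K(\epsilon)$.

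(b) The asymptotic bias of MMRM-II for $\Delta_j$ is at most $(\pi_0^{-1}+\pi_j^{-1})^{1/2}\beta$, where $\beta$ refers to the pooled fit and obeys the upper bounds above.

(c) Take two equally randomized arms with $Y(1)=Y$ and $Y(0)=-Y$, where $Y$ and the missingness follow Section 2. Then $\Delta_1=0$ and ANCOVA is consistent. For suitable $v$, the biases of IMMRM and MMRM-II attain $2\sigma$ times the expressions in Theorem 2.

### 5.3 How adjustment for intermediate outcomes creates bias

The proofs have the following interpretation. The fitted model treats an incomplete record as a noisy measurement of the final outcome, with some reliability $p\in[0,1]$. It expects the standardized noise to be of order one, but an informative choice of pattern can make it of order $\sqrt K$.

The likelihood accommodates these measurements by inflating the fitted variance of the final outcome. This raises their fitted reliability and enlarges the imputed values, which inflates the variance again. The gain of this feedback is $\epsilon Kp(1-p)\le\epsilon K/4$, which explains the threshold 4. Inflating the variance by a factor $\lambda$ adds about $\log\lambda$ to $\ell$ and saves at most about $\epsilon K$. This explains the exponential rate.

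### 5.4 Removing the dependence on the number of visits

**Proposition 1.** Assume Assumption 1, and put $\kappa=\epsilon/\{2\sqrt{\gamma(\gamma+\epsilon)}\}$. If $\bar\kappa>\kappa$, the truncated estimator of each arm mean has the following properties.

(a) With probability tending to one, its error is no larger than that of IMMRM.

(b) Its error is at most $(\kappa+\bar\kappa)(1+\epsilon/\gamma)^{1/2}\sigma+o_p(1)$, for every $K$.

(c) Whenever IMMRM is consistent for the arm mean, the two estimators are equal with probability tending to one.

Under Assumption 2, no estimator has worst-case asymptotic error below $\kappa\sigma$.

By (c), truncated IMMRM retains all the precision guarantees of Wang and Du under MCAR. It also agrees with IMMRM under MAR when the working model is correct.

## 6 Discussion

The robustness of MMRM and IMMRM to informative missingness is governed by $\epsilon K$. A small missing proportion protects the analysis only if it is small relative to the number of outcomes modeled. This bears on the suggestion of Wang and Du to add other post-randomization variables to IMMRM. Doing so cannot reduce asymptotic precision under MCAR, but each added variable counts toward $K$ here.

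For illustration, take $K=5$, as in the IMAGINE-2 trial that they analyzed. Theorem 1(b) bounds the bias of an arm mean by $0.064\sigma$ if $\epsilon=0.05$, and by $0.31\sigma$ if $\epsilon=0.15$. With $\bar\kappa$ close to $\kappa$, truncation gives $0.053\sigma$ and $0.18\sigma$ for any number of visits. Note that $\epsilon$ bounds each participant's conditional probability of an incomplete record, so it is at least the overall proportion of such records.

Our results have three limitations. The sharp constants are limits as $K\to\infty$, taken after $n\to\infty$, and we do not claim that Theorem 1 is sharp for small $K$. The exact constants require Assumption 2. Finally, example (1) has non-monotone patterns and intermediate outcomes with kurtosis of order $K$. The upper bounds cover light-tailed outcomes and restricted families of patterns, but they need not be attained there.

# Supplementary Material

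## A Notations

We write $e_t$ for a coordinate vector, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$ for the Frobenius norm. By Assumption 1(b), $E=(1-\epsilon)E_q+\epsilon E'$. Under $E_q$, the pattern has law $q$ and is independent of $(Z,Y)$. Under $E'$, it is arbitrary. The law of $(Z,Y)$ is the same under all three expectations.

Under the working model, the conditional mean and covariance of $r$ given the observed data are

$$
\hat r=\Sigma V_Mr,\qquad C_M=\Sigma-\Sigma V_M\Sigma.
$$

Put $z=\Sigma^{-1/2}r$ and $P=\Sigma^{1/2}V_M\Sigma^{1/2}$. The matrix $P$ is an orthogonal projection.

## B Lemmas

**Lemma 1.** A global maximum exists, and the distance from the MLE to the set of global maxima tends to zero in probability. Every solution satisfies

$$
E[\hat rZ^\top]=0,\qquad \Sigma=E[\hat r\hat r^\top+C_M],\qquad \Sigma\succeq\gamma E[rr^\top]. \tag{3}
$$

*Proof.* For some $c_1>0$, the complete pattern contributes at least
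$$
P(M=\mathbf 1)\log\det\Sigma+c_1\operatorname{tr}\{\Sigma^{-1}(I+BB^\top)\}
$$
to $\ell$. The other patterns together contribute at least $K\min\{0,\log\lambda_{\min}(\Sigma)\}$. Hence the sublevel sets of $\ell$ are compact.

The criterion is linear in the pattern-specific second moments of the observed variables, and the compactness is uniform for moments near the true ones. The empirical moments converge by the law of large numbers, applied within arm and stratum. This gives uniform convergence on compact sets, and hence convergence of the MLE.

The score equations are $E[V_MrZ^\top]=0$ and $E[V_M]=E[V_Mrr^\top V_M]$. Multiplying by $\Sigma$ gives the two identities in (3), which are the usual EM fixed-point equations. Keeping only complete records in the second identity gives the inequality. ∎

**Lemma 2.** At a solution, put
$$
\lambda=\Sigma_{KK},\qquad y=r_K/\sqrt\lambda,\qquad \hat y=\hat r_K/\sqrt\lambda,\qquad p=1-(C_M)_{KK}/\lambda.
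$$
Then $E[zz^\top]\preceq I/\gamma$, $E[\hat yZ]=0$ and $E[\hat y^2]=E[p]$. Moreover, for a variable $W$ with $|W|\le|z|$,

$$
\hat y=py+\sqrt{p(1-p)}\,W,\qquad |\hat y-y/2|\le|z|/2. \tag{4}
$$

At a global maximum, for every $\tau\in(0,1)$,

$$
E\left[\log(1-\tau p)+\frac{\tau\hat y^2}{1-\tau p}\right]\ge0. \tag{5}
$$

*Proof.* The first three statements follow from (3). For the unit vector $u=\Sigma^{1/2}e_K/\sqrt\lambda$, we have $y=u^\top z$, $\hat y=u^\top Pz$ and $p=u^\top Pu$. Now (4) follows because $|Pu-pu|^2=p(1-p)$ and $P-I/2$ has norm $1/2$.

Let $g=\Sigma e_K/\sqrt\lambda$, so that $g^\top V_Mg=p$ and $g^\top V_Mr=\hat y$. The matrix $\Sigma-\tau gg^\top$ is positive definite. By the rank-one determinant and inverse formulas, the left side of (5) equals $\ell(B,\Sigma-\tau gg^\top)-\ell(B,\Sigma)$. ∎

**Lemma 3.** Write $a=xc(1-c)$.

(i) Condition (2) holds exactly for $c\in[0,c(x)]$, where $c(x)>0$, and it implies $a<1$. If $0<c<c(x)$, then $H(w)>0$ for all $w>-1$ with $w\ne0$.

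(ii) We have $x\psi(x)^2\le e^x-1$, and $x\psi(x)^2\sim e^x$ as $x\to\infty$.

(iii) Let $\tau\in(0,1)$ and $p(h)=(1+\sqrt{1-4h})/2$. Then $G_\tau(h)=h/\{1-\tau p(h)\}$ is concave on $[0,1/4]$.

*Proof.* (i) The case $x=0$ is immediate, so let $x>0$. For $w>0$, $H(w)$ is continuous and strictly decreasing in $c\in[0,1/2]$, since $c(1-c)$ and $c/(1+cw)$ both increase. Since $w-\log(1+w)\ge w^2/\{2(1+w)\}$, condition (2) holds when $xc\le1/2$.

We can also write

$$
H(w)=(1-a)w+\frac{aw}{1+cw}-\log(1+w). \tag{6}
$$

Letting $w\to\infty$ shows that (2) forces $a<1$. For $-1<w<0$, we have
$$
w-\log(1+w)>\frac{w^2}{2+w}\ge\frac{acw^2}{1+cw}.
$$

(ii) Taking $w=a/(1-a)$ in (6) gives $-\log(1-a)\le a+a/c=x(1-c^2)\le x$. Since $x\psi^2=a/(1-a)$ at $c=c(x)$, this is the upper bound.

Conversely, fix $\theta>0$. For large $x$, choose $c\le1/2$ with $1-a=e^{\theta-x}$. Then $c\sim1/x$ and $a/c=x-1+o(1)$. We check (2) in four ranges.

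- For $w\le1$, we have $w-\log(1+w)\ge w^2/4\ge acw^2$.
- For $1\le w\le\sqrt x$, the middle term of (6) is $\{1-o(1)\}w$, which exceeds $\log(1+w)$.
- For $\sqrt x\le w\le x^3$, that term is at least $\{1-o(1)\}\sqrt x$, which again exceeds $\log(1+w)$.
- For $w\ge x^3$, that term is $x-1+o(1)$. The other two terms sum to at least $a+\log(1-a)=1+\theta-x+o(1)$.

So (2) holds for large $x$. Let $\theta\downarrow0$.

(iii) With $p=p(h)$, we have $G_\tau'(h)=\{1-\tau p^2/(2p-1)\}/(1-\tau p)^2$. Its derivative in $p$ is $2\tau(1-\tau p)^{-3}$ times

$$
\frac{p(1-p)(1-\tau p)}{(2p-1)^2}+1-\frac{\tau p^2}{2p-1}.
$$

This expression decreases in $\tau$ and equals $(1-p)^3/(2p-1)^2\ge0$ at $\tau=1$. Since $p(h)$ decreases in $h$, so does $G'_\tau$. ∎

We next analyze example (1). We allow any regressor vector $Z$ that is independent of $G'$, has first entry 1, and satisfies $E[ZZ^\top]=I$, $|Z|^2\le5$ and $E[YZ^\top]=0$. This includes $(1,X)$ with $X$ standardized, because $X^2\le3E[X^2]$.

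The final outcome is observed only in complete records. Hence $\ell$ is the sum of two criteria with separate parameters: a criterion $\ell_1$ for the first $K-1$ outcomes, and one for the regression of $Y_K$ on these outcomes and $Z$. The latter has a single stationary point, its minimum, where the fitted value is $U$. So it suffices to study $\ell_1$, and $b$ is the fitted mean of $U$.

We use the coordinates $\tilde Y=(U,Y_1,\dots,Y_L)$, indexed by $0,\dots,L$. They have mean zero and identity covariance. In Lemma 4 and its applications, $B$, $\Sigma$, $\Omega=\Sigma^{-1}$ and $r=\tilde Y-BZ$ refer to these coordinates. Write $\Omega=A^\top A$, with $A$ upper triangular and with positive diagonal. Define

$$
s=v^2\Omega_{00},\qquad \Lambda=\sum_{i<j}A_{ij}^2+\sum_{t\ge1}(A_{tt}^2-1-\log A_{tt}^2)+\|AB\|_F^2\ge0,
$$

$$
F_{x,v}(s)=\frac s{v^2}-\log s+\frac{xs}{1+s},\qquad \zeta=\sqrt\epsilon+L^{-1/2}.
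$$

Every $s>0$ is attained with $\Lambda=0$.

**Lemma 4.** Let $\epsilon$ be below a small absolute constant. At every solution, and at every point with $\Lambda\le1/100$ and $s\le2v^2$,

$$
\ell_1=\text{const}+F_{\epsilon L,v}(s)+\Lambda+O\{\epsilon L\zeta+\epsilon\log(2+s)\}. \tag{7}
$$

At every solution, $s\le2v^2$ and

$$
b=-\epsilon v\sqrt L\left\{\frac1{1+s}+O(\zeta)\right\}. \tag{8}
$$

The term "const" depends only on $(\epsilon,L,v)$. The $O$-constants are absolute, and in particular they do not depend on $v$.

*Proof.* **Step 1: exact formulas.** When visit $t$ is skipped, $\tilde Y$ is known up to a multiple of $n_t=ve_0+e_t$. Under the working model, the conditional precision and conditional residual of $Y_t$ are

$$
d_t=n_t^\top\Omega n_t,\qquad k_t=n_t^\top\Omega r/d_t.
$$

For such a record, $\hat r=r-k_tn_t$ and $C_M=n_tn_t^\top/d_t$. Subtracting the conditional log density from the complete one gives

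$$
\ell_1=-\log\det\Omega+\operatorname{tr}\{\Omega(I+BB^\top)\}-\epsilon E[d_Tk_T^2-\log d_T].
$$

The first two terms equal $s/v^2-\log s+\Lambda$ plus a constant. At a solution, (3) gives

$$
B=-\epsilon E[k_Tn_TZ^\top],\qquad\text{so that}\qquad b=-\epsilon vE[k_T]. \tag{9}
$$

**Step 2: an expansion.** Write $r=\sqrt L\,e_T+R$, where
$$
R=Ue_0+(G-1)L^{-1/2}\sum_{t\ge1}e_t-BZ.
$$
Put $\eta_t=|\Omega_{tt}-1|+|\Omega_{0t}|/\sqrt{\Omega_{00}}$. Suppose that

$$
\max_t\eta_t\le\tfrac12,\qquad E[\eta_T]=O(\zeta),\qquad E[R^\top\Omega R\mid T]=O(1). \tag{10}
$$

Since $2\sqrt s\le1+s$, we have $|d_t/(1+s)-1|\le\eta_t$. Also $n_t^\top\Omega e_t=1+O(\eta_t\sqrt{1+s})$ and $(n_t^\top\Omega R)^2\le d_tR^\top\Omega R$. Therefore

$$
\sqrt{d_T/L}\;k_T=(1+s)^{-1/2}+O\left(\eta_T+\sqrt{R^\top\Omega R/L}\right).
$$

It follows that $E[d_Tk_T^2]/L$ and $E[k_T]/\sqrt L$ both equal $(1+s)^{-1}+O(\zeta)$. Together with $\log d_T=\log(1+s)+O(1)$, this gives (7) and (8). It remains to verify (10).

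**Step 3: points with $\Lambda\le1/100$ and $s\le2v^2$.** Since $\alpha^2-1-\log\alpha^2\ge(\alpha-1)^2$ for $\alpha>0$,
$$
\sum_{t\ge1}|Ae_t-e_t|^2+\|AB\|_F^2\le\Lambda.
$$
We have $\Omega_{tt}=|Ae_t|^2$ and $\Omega_{0t}/\sqrt{\Omega_{00}}=A_{0t}$. Hence $\eta_t\le4|Ae_t-e_t|\le1/2$ and $E[\eta_T]=O(L^{-1/2})$. Finally, $|AR|\le\sqrt2|U|+2|G-1|+|Z|$. So (10) holds.

**Step 4: solutions.** By (3), $\Sigma\succeq(1-\epsilon)(I+BB^\top)$. Hence $\Omega\preceq I/(1-\epsilon)$ and $B^\top\Omega B\preceq I/(1-\epsilon)$. This gives $s\le2v^2$, the last part of (10), and $E[r^\top\Omega r\mid T]=O(L)$.

Fix $t\ge1$. Unless visit $t$ is skipped, which has probability $\epsilon/L$, we have $\hat r_t=r_t$ and $(C_M)_{tt}=0$. When it is skipped,
$$
(C_M)_{tt}=1/d_t\le\Sigma_{tt},\qquad \hat r_t^2\le\Sigma_{tt}\,r^\top\Omega r,\qquad k_t^2\le\Sigma_{tt}\,r^\top\Omega r.
$$
By (9), row $t$ of $B$ has squared norm $O(\epsilon^2\Sigma_{tt}/L)$, so $E[r_t^2]=1+O(\epsilon^2\Sigma_{tt}/L)$. The second identity in (3) now gives $\Sigma_{tt}\le1+O(\epsilon)\Sigma_{tt}$. Thus $\Sigma_{tt}\le1+O(\epsilon)$.

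Since $1/\Sigma_{tt}$ is the minimum of $f^\top\Omega f$ over vectors with $f_t=1$,

$$
1-O(\epsilon)\le\Omega_{tt}-\Omega_{0t}^2/\Omega_{00}\le\Omega_{tt}\le(1-\epsilon)^{-1}.
$$

Hence $\eta_t=O(\sqrt\epsilon)$ for every $t$, and (10) holds. ∎

## C Proofs

### C.1 Proof of Theorem 1

(a) Let $\lambda_1,\dots,\lambda_K$ be the eigenvalues of $\Sigma_0^{-1}\Sigma$. Since $E[rr^\top]\succeq\Sigma_0$, (3) gives $\Sigma\succeq\gamma\Sigma_0$.

Consider the inequality $\ell(B,\Sigma)-\ell(B_0,\Sigma_0)\le0$. Under $E_q$, every pattern contributes a nonnegative amount, and the complete pattern contributes at least $q_{\mathbf 1}\sum_i(\log\lambda_i+\lambda_i^{-1}-1)$. Under $E'$, the difference of log determinants is at least $K\log\gamma$, and the quadratic form at $(B_0,\Sigma_0)$ has mean at most $K$. Thus

$$
\gamma\sum_i(\log\lambda_i+\lambda_i^{-1}-1)\le\epsilon K(1-\log\gamma)\le\epsilon K/\gamma.
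$$

Each summand is nonnegative, so $\Sigma_{KK}\le\sigma^2\exp(1+\epsilon K/\gamma^2)$.

The score equation for $B$ gives $E[\delta^\top V_Mr]=0$. Because $r+\delta$ is orthogonal to $Z$,

$$
\gamma E[\delta^\top\Sigma^{-1}\delta]\le(1-\epsilon)E_q[\delta^\top V_M\delta]=\epsilon E'[\delta^\top V_Mr]\le\epsilon\,E[\delta^\top\Sigma^{-1}\delta]^{1/2}(K/\gamma)^{1/2}.
$$

Hence $\beta^2\le\Sigma_{KK}E[\delta^\top\Sigma^{-1}\delta]\le\Sigma_{KK}\,\epsilon^2K/\gamma^3$, which proves (a).

(b) We use Lemma 2 and put $\omega=E[y^2]=(\sigma^2+\beta^2)/\lambda$. Under Assumption 2, its identities read

$$
\gamma E[yZ]+\epsilon E'[\hat yZ]=0,\qquad \gamma\omega+\epsilon E'[\hat y^2]=\gamma+\epsilon E'[p]. \tag{11}
$$

The projection of $y$ on the span of $Z$ has norm $\beta/\sqrt\lambda$. The first identity can be written as $(1-\epsilon/2)E[yZ]=-\epsilon E'[(\hat y-y/2)Z]$. By (4) and the Cauchy–Schwarz inequality,

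$$
\frac{\beta^2}\lambda\le\frac{\epsilon^2K}{(2-\epsilon)^2\gamma}\le\frac{\epsilon^2K}{4\gamma^2}.
$$

If $\omega\le1$, then $|\hat y|\le(|y|+|z|)/2$ gives $E'[\hat y^2]\le(1+\sqrt K)^2/(4\gamma)$. The second identity in (11) then gives $\omega\ge1-\epsilon(1+\sqrt K)^2/(4\gamma^2)$. This inequality is trivial if $\omega>1$. Therefore $\sigma^2/\lambda=\omega-\beta^2/\lambda\ge D/(4\gamma^2)$, and (b) follows. ∎

### C.2 Proof of Theorem 2

**Upper bounds.** Theorem 1(b) covers $x=0$, and Theorem 1(a) covers $x=\infty$. Let $0<x<\infty$, and take any sequence of distributions and global maxima.

We have $\epsilon E'[W^2]\le x_\epsilon:=\epsilon K/\gamma\to x$ and $\epsilon E[y^2]\le\epsilon/\gamma\to0$. Pass to a subsequence along which

$$
a_\epsilon:=\epsilon E'[p(1-p)W^2]\to a\le x/4,
$$

and write $a=xc(1-c)$ with $c\le1/2$. By (4), $\epsilon E'[\hat y^2]\to a$. Then (11) gives

$$
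\omega\to1-a,\qquad \beta^2/\lambda\le\epsilon\{a+o(1)\}. \tag{12}
$$

Fix $w>0$ and put $\tau=w/(1+w)$. For all $p\in[0,1]$, we have $p(1-p)/(1-\tau p)\le G_\tau\{p(1-p)\}$. Consider the distribution of $p(1-p)$ under $E'$, weighted by $\epsilon W^2$, and add mass at zero to make its total mass $x_\epsilon$. By (4), Lemma 3(iii) and Jensen's inequality,

$$
\epsilon E'\left[\frac{\tau\hat y^2}{1-\tau p}\right]\le\tau x_\epsilon G_\tau(a_\epsilon/x_\epsilon)+o(1)\longrightarrow\frac{aw}{1+cw}.
$$

In (5), the $E_q$ part contributes $\gamma\{w\omega-\log(1+w)\}$, and the logarithmic term under $E'$ is nonpositive. Taking limits and using (6) gives $H(w)\ge0$.

Since $w$ was arbitrary, $c\le c(x)$ and $a<1$. By (12), $\sigma^2/\lambda\to1-a$, and so

$$
\limsup\frac{\beta^2}{\epsilon\sigma^2}\le\frac a{1-a}\le x\psi(x)^2.
$$

**Lower bound for $x<\infty$.** In example (1), $\sigma^2=1+\epsilon^2\to1$. Fix $0<c<c(x)$ and set

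$$
a=xc(1-c),\qquad s_0=\frac c{1-c},\qquad v^2=\frac{s_0}{1-a}. \tag{13}
$$

Substitution in (6) gives $F_{x,v}\{s_0(1+w)\}-F_{x,v}(s_0)=H(w)$. By Lemma 3(i), $s_0$ is the unique minimizer of $F_{x,v}$. This function tends to infinity at $0$ and at $\infty$.

Compare any global maximum with the point having $s=s_0$ and $\Lambda=0$. By (7), $F_{x,v}(s)\le F_{x,v}(s_0)+o(1)$, so $s\to s_0$. By (8),

$$
\frac{|b|}{\epsilon\sqrt K}\to\frac v{1+s_0}=\left\{\frac{c(1-c)}{1-a}\right\}^{1/2}.
$$

Now let $c\uparrow c(x)$.

**Lower bound for $x=\infty$.** Write $\bar x=\epsilon L$, fix $\theta\in(0,1)$, and take $v^2=e^{(1-\theta)\bar x}$. The error in (7) is $o(\bar x)$, and $F_{\bar x,v}(1/\bar x)\le2+\log\bar x$. Hence $F_{\bar x,v}(s)\le o(\bar x)$ at every global maximum.

On the other hand, $s/v^2-\log s\ge-\min(\log s,\log v^2)$. So $F_{\bar x,v}(s)\ge\bar x/2-\log(2/\theta)$ for $1\le s\le2/\theta$, and $F_{\bar x,v}(s)\ge\theta\bar x/2$ for $s>2/\theta$. Therefore $s<1$ eventually, and (8) gives

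$$
|b|\ge\tfrac13\sqrt{\epsilon\bar x}\;e^{(1-\theta)\bar x/2}.
$$

Let $\theta\downarrow0$. ∎

### C.3 Proof of Theorem 3

**Uniqueness.** We use the natural parameters $\Omega=\Sigma^{-1}$ and $\Theta=\Omega B$. By (3), all solutions lie in the set

$$
\Omega\succ0,\qquad \Omega\succeq\gamma E[(\Omega Y-\Theta Z)(\Omega Y-\Theta Z)^\top].
$$

This set is convex, and $E[zz^\top]\preceq I/\gamma$ on it. It suffices to show that $\ell$ is strictly convex there.

Up to a function of $Z$, a nonzero direction in the natural parameters has sufficient statistic $Q=h^\top z-z^\top Sz/2$. Here $S$ is symmetric, $h$ is linear in $Z$, and $\mathcal I:=E|h|^2+\|S\|_F^2/2>0$.

The second derivative of the negative log likelihood is the model variance of $Q$ minus its conditional variance given the observed outcomes (Louis, 1982). With $N=I-P$, the second derivative of $\ell/2$ is therefore

$$
\mathcal I-\epsilon E'\left[\tfrac12\|NSN\|_F^2+|N(h-SPz)|^2\right]. \tag{14}
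$$

We claim that

$$
|NSPz|\le\sqrt{4/27}\,\|S\|_F|z|+2|Sz|. \tag{15}
$$

We may assume $|z|=1$. Put $S_0=(I-zz^\top)S(I-zz^\top)$. Then $S-S_0$ has operator norm at most $2|Sz|$, and $\|S_0\|_F\le\|S\|_F$.

Let $\rho=|Pz|^2$. If $\rho\in\{0,1\}$, then $S_0Pz=0$. Otherwise $Pz=\rho z+\sqrt{\rho(1-\rho)}\,f$ for a unit vector $f\perp z$. The plane spanned by $z$ and $f$ is invariant under $N$, which has trace one on it. Hence $|Nf|^2=\rho$.

Write $S_0f=\alpha f+g$, with $g$ orthogonal to this plane. By symmetry of $S_0$, we have $\alpha^2+2|g|^2\le\|S_0\|_F^2$. Thus

$$
|NS_0Pz|^2\le\rho(1-\rho)(\rho\alpha^2+|g|^2)\le\tfrac4{27}\alpha^2+\tfrac14|g|^2\le\tfrac4{27}\|S_0\|_F^2,
$$

which proves (15).

Now use $E|z|^2\le K/\gamma$ and $E|Sz|^2\le\|S\|_F^2/\gamma$. By (15) and the Minkowski and Cauchy–Schwarz inequalities, (14) is at least

$$
\mathcal I\left[1-2\epsilon-\frac{2\epsilon}\gamma\left(\sqrt{4K/27}+2\right)^2\right].
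$$

The bracket tends to $1-8x/27$, which is positive if $x<27/8$. Existence follows from Lemma 1.

**Construction of local maxima.** Let $s_0$ be a strict local minimum of $F_{x,v}$. The equation $F_{x,v}'(s_0)=0$ gives $s_0\le v^2$. Choose a short interval $[s_1,s_2]$ around $s_0$, and consider the compact set

$$
\{s_1\le s\le s_2,\ \Lambda\le1/100\}.
$$

By (7), $\ell_1$ is eventually larger everywhere on its boundary than at the interior point with $s=s_0$ and $\Lambda=0$. So the likelihood has a local maximum in the interior. There $s\to s_0$ by (7), and (8) applies.

**Non-uniqueness.** We have $F_{x,v}'=v^{-2}-\Phi$, where $\Phi(s)=1/s-x/(1+s)^2$. If $x>27/8$, then $\Phi'(2)=2x/27-1/4>0$.

There is a point $s_*$ with $\Phi(s_*)>0$ and $\Phi'(s_*)>0$. Indeed, take $s_*=2$ if $\Phi(2)>0$. Otherwise use the fact that $\Phi$ is positive for large $s$.

With $v^{-2}=\Phi(s_*)$, the function $F_{x,v}$ has a strict local maximum at $s_*$. It has finitely many critical points and tends to infinity at both ends, so it has a strict local minimum on each side of $s_*$. The construction above gives two distinct local maxima of the likelihood. This completes (a).

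**Part (b).** The upper bound is Theorem 1(b). For the lower bound, take $c=1/2$ in (13), so that $a=x/4$. Then $H''(0)=1-a>0$, and $s_0=1$ is a strict local minimum of $F_{x,v}$. At the corresponding local maximum, (8) gives $|b|/(\epsilon\sqrt K)\to v/2=(4-x)^{-1/2}$.

**Part (c).** Choose $c<1/2$ with $xc(1-c)=1$, and put $s_0=c/(1-c)$. Then $H''(0)=1-2c>0$. So $s_0$ is a strict local minimum of
$$
F_{x,\infty}(s)=-\log s+\frac{xs}{1+s}.
$$

On a short interval $[s_1,s_2]$ around $s_0$, $F_{x,v}$ converges uniformly to $F_{x,\infty}$ as $v\to\infty$. The errors in (7) and (8) do not depend on $v$. Hence there is a $v_0$ such that, for all sufficiently late $(\epsilon,K)$, the boundary comparison holds simultaneously for all $v\ge v_0$. It yields a local maximum with

$$
|b|\ge\frac{\epsilon v\sqrt L}{2(1+s_2)}.
$$

Now fix $(\epsilon,K)$ and let $v\to\infty$. The value of $\sigma$ does not change. ∎

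### C.4 Proof of Corollary 1

(a) IMMRM fits the arms separately, which gives the upper bound. For equality, take a single-arm distribution with $\sigma=1$. Set $Y(j)=\sigma_jY$ and $Y(0)=-\sigma_0Y$, with the same missingness in both arms.

(b) Let $I_j$ be the indicator of arm $j$. It is independent of $X$, so the bias equals $E[\delta_K(I_j/\pi_j-I_0/\pi_0)]$. Apply the Cauchy–Schwarz inequality.

(c) ANCOVA is consistent because $M_K$ is independent of the arm, the covariate and the outcomes (Wang and Du, 2021, Theorem 1). The claim for IMMRM follows from Theorem 2 and the sign of $b$ in (8).

For MMRM-II, multiply the residuals by $I_1-I_0$, which leaves $\ell$ unchanged. The problem becomes example (1) with regressors $(1,\ I_1-I_0,\ (I_1-I_0)X)$, and the intercept is half the treatment coefficient. After standardizing $X$, these regressors satisfy the conditions of Lemma 4. So the lower bounds in Section C.2 apply. ∎

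### C.5 Proof of Proposition 1

Let $g=P(M_K=1\mid X,Y)$. By Assumption 1, $g\in[g_0,g_0+\epsilon]$ for some $g_0\ge\gamma$. Let $r^c$ be the population residual of the regression in Section 4.3. Then $E[gr^c]=0$, and $\hat s_j^2$ converges to

$$
s_c^2=\frac{E[g(r^c)^2]}{E[g]}\le(1+\epsilon/\gamma)\sigma^2,
$$

which is positive. The true mean minus the limit of $\hat\mu_j^{\,c}$ equals $E[r^c]$. By the Cauchy–Schwarz and Kantorovich inequalities,

$$
|E[r^c]|=\left|E\left[gr^c\left(\frac1g-\frac1{E[g]}\right)\right]\right|\le s_c\left(E[g]E[1/g]-1\right)^{1/2}\le\kappa s_c.
$$

Since $\bar\kappa>\kappa$, the truncation interval contains a fixed neighborhood of the true mean with probability tending to one. This gives (a) and (c). Every point of the interval is within $(\kappa+\bar\kappa)s_c+o_p(1)$ of the true mean, which gives (b).

For the last claim, let $Y_K=\pm1$ be independent of the other variables, with $P(Y_K=1)=1/(2-\epsilon)$. Delete it with probability $\epsilon$ when it equals 1. This distribution and its mirror image produce the same observed data, and their means are $\pm\kappa\sigma$. ∎

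## References

Alcorta, P. (2026). Generalized variance and optimal prediction. arXiv:2612.20676.

Chérief-Abdellatif, B.-E. and Näf, J. (2025). Parametric MMD estimation with missing values: robustness to missingness and data model misspecification. arXiv:2503.00448.

Copas, J. and Eguchi, S. (2005). Local model uncertainty and incomplete-data bias. *J. R. Stat. Soc. B* 67, 459–513.

Diakonikolas, I., Kane, D. M. and Pittas, T. (2026). High-dimensional Gaussian mean estimation under realizable contamination. arXiv:2603.16798.

Efron, B. and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I. *J. Am. Stat. Assoc.* 66, 807–815.

Golden, R. M., Henley, S. S., White, H. and Kashner, T. M. (2019). Consequences of model misspecification for maximum likelihood estimation with missing data. *Econometrics* 7, 37.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Stat.* 35, 73–101.

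Louis, T. A. (1982). Finding the observed information matrix when using the EM algorithm. *J. R. Stat. Soc. B* 44, 226–233.

Ma, T., Verchand, K. A., Berrett, T. B., Wang, T. and Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.

Mallinckrodt, C. H., Lane, P. W., Schnell, D., Peng, Y. and Mancuso, J. P. (2008). Recommendations for the primary analysis of continuous endpoints in longitudinal clinical trials. *Drug Inf. J.* 42, 303–319.

Maruo, K., Ishii, R., Yamaguchi, Y., Hanada, K., Isogawa, N. and Gosho, M. (2026). Validity of MMRM-based hypothesis testing under missing-not-at-random mechanisms. arXiv:2609.22686.

Murray, G. D. (1977). Discussion of the paper by Dempster, Laird and Rubin. *J. R. Stat. Soc. B* 39, 27–28.

Rubin, D. B. (1976). Inference and missing data. *Biometrika* 63, 581–592.

Schuler, A. (2022). Mixed models for repeated measures should include time-by-covariate interactions to assure power gains and robustness against dropout bias relative to complete-case ANCOVA. arXiv:2108.06621.

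Verchand, K. A., Pensia, A., Haque, S. and Kuditipudi, R. (2026). High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712.

Wang, B. and Du, Y. (2021). Improving the mixed model for repeated measures to robustly increase precision in randomized trials. arXiv:2110.09645.

Ye, T., Shao, J., Yi, Y. and Zhao, Q. (2023). Toward better practice of covariate adjustment in analyzing randomized clinical trials. *J. Am. Stat. Assoc.* 118, 2370–2382.
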